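# Comparing the Perturbed Leader with Hedge on Every Structured Decision Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In online structured learning, Hedge and Gaussian Follow the Perturbed Leader (FTPL) have the same general regret guarantee, and on the standard hard instance FTPL is the better of the two. We ask how they compare on an arbitrary decision set $\mathcal X$. For long horizons, we show that the ratio of the regret of FTPL to that of Hedge lies, up to constants, between $(\log|\mathcal X|)^{-1/2}$ and $(\log|\mathcal X|)^{1/8+o(1)}$. Both exponents are exact. The exponent $1/8$ is attained on a set where Hedge is minimax optimal, and on that set every logconcave perturbation, whatever its covariance, suffers at least this loss.

## 1. Introduction

A learner who repeatedly chooses an element of $\mathcal X\subseteq\{0,1\}^d$ has two simple ways to randomize. Hedge perturbs the total loss of every element of $\mathcal X$. FTPL perturbs only the $d$ coordinates, and so needs just one linear optimization per round.

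The results of Cohen & Hazan (2015) suggest that this saving might be free. If every element has at most $k$ ones, their bound $O(k\sqrt{T\log|\mathcal X|})$ for Gaussian FTPL equals the usual bound for Hedge. On the set used for their lower bound, FTPL has regret of order $d^{5/4}\sqrt T$, while Hedge has regret of order $d^{3/2}\sqrt T$.

Is FTPL at least as good as Hedge on every decision set? If not, how far behind can it fall? We show that the worst gap is the eighth root of $\log|\mathcal X|$, up to lower-order factors.

### 1.1. Related work

Kalai & Vempala (2005) brought FTPL to structured problems, and Neu & Bartók (2013) proved the bound $O(k^{3/2}\sqrt{T\log d})$. Cohen & Hazan (2015) analyzed Gaussian noise with the potential method of Abernethy et al. (2014). Their lower bound covers IID logconcave noise and adapts the lower bound for Hedge of Audibert et al. (2014). The minimax rate is attained by Component Hedge (Koolen et al., 2010), which needs projections.

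Two recent papers are close to ours. Fan et al. (2025) show that Hedge is nearly optimal on every set when the loss of each *action* is bounded. We bound the loss of each *coordinate*, as Cohen and Hazan do, and then Hedge can be far from optimal. Negrea et al. (2026) bound the regret of Gaussian FTPL with a general covariance. For isotropic noise and coordinate-bounded losses, their general guarantee is again $O(k\sqrt{T\log|\mathcal X|})$. They also give a restricted class of rewards on which isotropic noise is suboptimal and another covariance is optimal. In our example the adversary is unrestricted and no covariance repairs the loss.

Our upper bound uses stochastic localization (Eldan, 2013). Eldan & Shamir (2022) applied this tool to measures on the cube whose exponential tilts all have bounded covariance. Our lower bound uses the random energy model of Derrida (1981), whose maximum has unusually small fluctuations. The link between such fluctuations and sensitivity to resampling (Chatterjee, 2014) guided both proofs.

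### 1.2. Contributions

Write $L=\log|\mathcal X|$. For long horizons we prove the following.

- On every set, Gaussian FTPL has at most $L^{1/8+o(1)}$ times the regret of Hedge. The factor does not depend on $d$ or $k$ (Theorem 4).
- There are sets of dimension polynomial in $k$ on which Hedge is minimax optimal and every logconcave perturbation is worse by a factor $L^{1/8-o(1)}$ (Theorem 9).
- In the other direction, Hedge can be worse by a factor of order $L^{1/2}$ and no more (Proposition 3). This part is elementary.

## 2. Preliminaries

### 2.1. Online learning

We assume $|\mathcal X|\ge2$, identify binary vectors with subsets of $[d]$, and put $h(y)=\max_{x\in\mathcal X}\langle x,y\rangle$. The letters $c,C$ denote positive absolute constants, and $\gamma$ is a standard Gaussian vector. The vector $y_A$ agrees with $y$ on $A$ and is zero elsewhere.

An oblivious adversary chooses gains $\theta_1,\dots,\theta_T\in[-1,1]^d$. With $\Theta_t=\sum_{r<t}\theta_r$, the regret is
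$$h(\Theta_{T+1})-\mathbb E\sum_{t=1}^T\langle x_t,\theta_t\rangle .$$
If all elements of $\mathcal X$ have the same size, as in both of our extremal examples, this is the usual game with losses $(\mathbf 1-\theta_t)/2\in[0,1]^d$, up to a factor of two.

Let $\Phi$ be convex and differentiable, with gradient in $\operatorname{conv}\mathcal X$. The algorithm with potential $\Phi$ and scale $\eta>0$ plays so that $\mathbb Ex_t=\nabla\Phi(\Theta_t/\eta)$. Let $R_T$ be the infimum over $\eta$ of its worst-case regret. Define
$$P=\sup_y\{h(y)-\Phi(y)+\Phi(0)\},\qquad K=\sup_{y,\ \|\theta\|_\infty\le1,\ \delta>0}\frac{\langle\nabla\Phi(y+\delta\theta)-\nabla\Phi(y),\theta\rangle}{\delta}.$$

**Lemma 1.** *Suppose $0<P,K<\infty$. Then $R_T\le\sqrt{2PKT}$ for all $T$, and $R_T\ge\frac12\sqrt{PKT}$ for all large $T$.*

*Proof.* Expanding $\eta\Phi(\Theta_t/\eta)$ to first order and telescoping bounds the regret by $\eta P+TK/(2\eta)$. This gives the upper bound. For the lower bound we use two adversaries, following Audibert et al. and Cohen and Hazan. Put $a=\sqrt{K/(2P)}$ and fix $P'<P$ and $K'<K$.

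Suppose $\eta\ge a\sqrt T$. For any $\theta$, the function $g(\lambda)=h(\lambda\theta)-\Phi(\lambda\theta)+\Phi(0)$ is concave and nondecreasing on $[0,\infty)$, with $g(0)=0$. Choose $\theta\in[-1,1]^d$ so that its limit exceeds $P'$. For large $T$, the constant gain $\theta$ causes regret
$$\sum_{t=0}^{T-1}g'(t/\eta)\ge\eta\, g(T/\eta)\ge a\sqrt T\,g(\sqrt T/a)\ge aP'\sqrt T.$$

Suppose $\eta<a\sqrt T$. Choose $y,\theta,\delta$ whose quotient exceeds $K'$, and cut the segment $[y,y+\delta\theta]$ into $\lceil\eta\delta\rceil$ equal pieces. By convexity, the starting point $y'$ of some piece satisfies
$$\langle\nabla\Phi(y'+\theta/\eta)-\nabla\Phi(y'),\theta\rangle\ge K'\delta/\lceil\eta\delta\rceil.$$
The adversary reaches $\eta y'$ with a constant gain in $O(\sqrt T)$ rounds, which contributes nonnegative regret. It then plays pairs $\theta,-\theta$, and each pair adds the displayed amount. The total is at least $(1-o(1))K'\sqrt T/(2a)$.

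Taking $P',K'$ close to $P,K$ proves the claim. □

### 2.2. Online structured learning

**Hedge** has potential $\log\sum_x e^{\langle x,y\rangle}$ and samples from the *Gibbs measures* $\mu_y(x)\propto e^{\langle x,y\rangle}$. Here $P=L$, and $K$ equals
$$V=\sup_{y,\ \|\theta\|_\infty\le1}\operatorname{Var}_{x\sim\mu_y}\langle x,\theta\rangle .$$

**FTPL** with an integrable noise $Z$ that has a density has potential $\mathbb Eh(y+Z)$. Let $y$ tend to infinity in a direction that exposes a minimizer of $\langle x,\mathbb EZ\rangle$. This shows that
$$P\ge\mathbb Eh(Z)+h(-\mathbb EZ)\ge\mathbb Eh(Z-\mathbb EZ).\tag{1}$$
For $Z=\gamma$, Jensen's inequality and (1) give $P=w:=\mathbb Eh(\gamma)$. We write $S$ for the corresponding $K$.

By Lemma 1, our task is to compare $wS$ with $LV$.

**Lemma 2.** *(a) The $\ell_1$ diameter of $\mathcal X$ is at most $D:=\sqrt{8VL}$.*

*(b) If a random binary vector $\xi$, possibly dependent on $\gamma$, takes at most $e^\Lambda$ values, then $\mathbb E\langle\xi,\gamma\rangle\le\sqrt{2\Lambda\,\mathbb E\|\xi\|_1}$.*

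*Proof.* (a) For $x,x'\in\mathcal X$, the function $f(\lambda)=\log\sum_{u\in\mathcal X}e^{\lambda\langle u,x-x'\rangle}$ has $f''\le V$. Hence $\lambda\|x-x'\|_1\le f(\lambda)+f(-\lambda)\le2L+V\lambda^2$. Now optimize $\lambda>0$.

(b) Summing over the possible values $u$ of $\xi$ gives
$$\lambda\langle\xi,\gamma\rangle-\tfrac{\lambda^2}2\|\xi\|_1\le\log\sum_u e^{\lambda\langle u,\gamma\rangle-\lambda^2\|u\|_1/2}.$$
The right side has mean at most $\Lambda$. Again optimize $\lambda$. □

#### 2.2.1. An example where Hedge is worse

**Proposition 3.** *Every set satisfies $R_T^{\rm Hedge}\le C\sqrt L\,R_T^{\rm Gauss}$. There are arbitrarily large sets with $R_T^{\rm Hedge}\ge c\sqrt L\,R_T^{\rm Gauss}$ for all large $T$.*

*Proof.* Let $x,x'$ attain the $\ell_1$ diameter $D_0$. Gains $\pm(x-x')$ with independent fair signs force regret $cD_0\sqrt T$ on any learner. Since $V\le D_0^2/4$, the first claim follows from Lemma 1.

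For the second, we change the proportions in the construction of Audibert et al. A choice between two disjoint blocks of size $b$ has $V=b^2$, $w=\Theta(\sqrt b)$ and $S=\Theta(b^{3/2})$. The quantities $L,V,w,S$ add over Cartesian products. Take $n$ such choices with $b=1$ and one with $b=n^2$. Then $L=\Theta(n)$, $LV=\Theta(n^5)$ and $wS=\Theta(n^4)$. □

## 3. Upper bound

**Theorem 4.** *For every $\mathcal X\subseteq\{0,1\}^d$ and all large $T$,*
$$R_T^{\rm Gauss}\le L^{1/8}\,e^{C\sqrt{\log(L+2)}}\;R_T^{\rm Hedge}.$$

The main step bounds the curvature of the Gaussian potential by the variances of the Gibbs measures.

**Lemma 5.** $S\le e^{C\sqrt{\log(L+2)}}\,V^{3/4}L^{1/2}$.

Complementing coordinates changes none of $L,V,w,S$. We therefore assume throughout this section that $0\in\mathcal X$, so that $\|x\|_1\le D$ on $\mathcal X$.

*Proof of Theorem 4.* Lemma 2 gives $w\le\sqrt{2LD}\le CV^{1/4}L^{3/4}$. By Lemma 5,
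$$wS\le e^{C\sqrt{\log(L+2)}}L^{1/4}\cdot LV.$$
Apply Lemma 1 to both algorithms. □

The rest of the section proves Lemma 5.

### 3.1. Partly revealed noise

Let $\hat x(z)$ be the lexicographically first maximizer of $\langle x,z\rangle$ over $\mathcal X$. Lowering an unused coordinate does not change it:
$$i\notin\hat x(z),\ \delta\ge0\quad\Longrightarrow\quad\hat x(z-\delta e_i)=\hat x(z).\tag{2}$$

A *state* $\omega=(Y,A,s)$ consists of a center $Y\in\mathbb R^d$, a set $A$ of *live* coordinates and a scale $s>0$. A *sample* from $\omega$ is $\hat x(Y+s\gamma_A)$, drawn with fresh noise. Let $p(\omega)$ be its mean.

Let $H(\omega)$ be the Hessian of $Y\mapsto\mathbb Eh(Y+s\gamma_A)$ in the live coordinates. It is positive semidefinite, and Gaussian integration by parts gives
$$H_{ij}=\partial_jp_i=s^{-1}\,\mathbb E[\hat x_i\gamma_j]\qquad(i,j\in A).$$
Put $\tau(\omega)=\operatorname{Tr}H$ and $\nu(\omega)=\sum_{i\in A}p_i(1-p_i)$. Then
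$$\mathbb Eh(Y+s\gamma_A)=\langle p,Y\rangle+s^2\tau.\tag{3}$$

**Lemma 6.** *For $p\in\operatorname{conv}\mathcal X$, $A\subseteq[d]$, $y\in\mathbb R^d$ and $\epsilon\ge0$,*
$$\mathbb Eh(y+\epsilon\gamma_A)\ge\langle p,y\rangle+\frac{\epsilon}{2\sqrt V}\Big(\sum_{i\in A}p_i(1-p_i)\Big)^{3/2}.$$

*Proof.* Call the sum $\nu$. The case $\nu=0$ is Jensen's inequality. By continuity we may take $p$ in the relative interior, so that it is the mean of a Gibbs measure $\pi_0$.

Let $W_t$ be a Brownian motion in the coordinates $A$. Run stochastic localization,
$$d\pi_t(x)=\pi_t(x)\langle x-p_t,dW_t\rangle,$$
where $p_t$ is the mean of $\pi_t$. By Itô's formula and $x_i^2=x_i$, the function $\log\pi_t(x)$ stays affine in $x$. Thus $\pi_t$ is always a Gibbs measure. Its covariance $\Gamma_t$ satisfies $dp_t=\Gamma_t\,dW_t$ and
$$\sum_{i,j\in A}(\Gamma_t)_{ij}^2=\mathbb E_{x\sim\pi_t}\big[(x-p_t)_A^\top\Gamma_t(x-p_t)_A\big]\le V.$$
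The left side is minus the drift of $\sum_{i\in A}(\Gamma_t)_{ii}=\sum_{i\in A}p_{t,i}(1-p_{t,i})$. That sum therefore has mean at least $\nu-Vt$. At time $r=\nu/V$ we obtain
$$\mathbb Ep_r=p,\qquad\mathbb E\langle p_r,W_r\rangle\ge\int_0^r(\nu-Vt)\,dt=\frac{\nu^2}{2V}.$$
Now take $\gamma_A=W_r/\sqrt r$ and use $h(z)\ge\langle p_r,z\rangle$. □

**Lemma 7.** *For every state $(Y,A,s)$ and every $\theta\in[-1,1]^d$ supported on $A$:*

*(a) $\nu^3\le4Vs^2\tau^2$;*

*(b) $(\theta^\top H\theta)^2\le512\,V\tau\|\theta\|_2/s$;*

*(c) $\theta^\top H\theta\le2\sqrt V\,\tau$.*

*Proof.* Part (a) follows from (3) and Lemma 6.

(b) Let $e=\theta/\|\theta\|_2$, $\xi=\langle\gamma,e\rangle$ and $\kappa=e^\top He\in[0,\tau]$. Reflect the noise in the direction $e$, and set
$$x^+=\hat x(Y+s\gamma_A),\qquad x^-=\hat x(Y+s\gamma_A-2s\xi e),\qquad\Delta=\|(x^+-x^-)_A\|_1.$$
The reflection preserves the Gaussian law. By Hölder's inequality and $\mathbb E|\xi|^3\le8$,
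$$s\kappa\|\theta\|_2=\tfrac12\mathbb E[\xi\langle x^+-x^-,\theta\rangle]\le(\mathbb E\Delta^{3/2})^{2/3}.\tag{4}$$

The midpoint $\bar x=(x^++x^-)/2$ satisfies
$$\mathbb E\bar x=p,\qquad\mathbb E\langle\bar x,\gamma_A\rangle=s(\tau-\kappa),\qquad\sum_{i\in A}\bar x_i(1-\bar x_i)=\Delta/4.$$
Write the noise in (3) as $a\gamma_A+b\gamma'_A$, where $\gamma'$ is an independent copy, $a,b\ge0$ and $a^2+b^2=1$. Condition on $\gamma$ and apply Lemma 6 to $\bar x$. This gives
$$s\tau\ge a\,s(\tau-\kappa)+b\,\frac{\mathbb E\Delta^{3/2}}{16\sqrt V}.$$
Maximizing over $a,b$ and squaring yields $(\mathbb E\Delta^{3/2})^2\le512Vs^2\tau\kappa$. Combine this with the cube of (4) and with $\theta^\top H\theta=\kappa\|\theta\|_2^2$.

(c) The gradient of $h$ jumps only across the normal cones of edges $[x,x']$ of $\operatorname{conv}\mathcal X$. So the distributional Hessian of $h$ is a sum of matrices $vv^\top$, with $v=x-x'$, multiplied by nonnegative measures.

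The uniform law on the two ends of an edge is a limit of Gibbs measures, and hence $\|v\|_1^2/4\le V$. It follows that $\langle v,\theta\rangle^2\le2\sqrt V\sum_{i\in A}v_i^2$. Thus $\partial_\theta^2h\le2\sqrt V\sum_{i\in A}\partial_i^2h$ as distributions. Convolving with the law of $s\gamma_A$ makes both sides continuous and proves (c). □

Part (c) alone would give Theorem 4 with exponent $1/4$. Part (b) gives $1/8$ when $d=O(D)$. In general $d$ is much larger, so we must locate the coordinates that matter while some of their noise is still unrevealed.

### 3.2. A tree of samples

To *refine* a state $\omega=(Y,A,s)$ to a live set $A'\subseteq A$ and a scale $s'<s$, draw fresh noise and form
$$\omega'=\big(Y+s\gamma_{A\setminus A'}+\sqrt{s^2-s'^2}\,\gamma_{A'},\ A',\ s'\big).$$
Averaged over this noise, a sample from $\omega'$ is a sample from $\omega$. Likewise, $\mathbb EH(\omega')$ is the $A'\times A'$ block of $H(\omega)$.

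Fix $y\in\mathbb R^d$ and set
$$J=\big\lceil\sqrt{\log_2(L+2)}\big\rceil\ge2,\qquad B=2^J,\qquad s_m=2^{-m}B^{-m-2}.$$

**The tree.** The root $o$ has depth $0$ and label $J+1$. A node of depth $l$ and label $n$ has $B$ children of each label $l+1,\dots,n$.

For $n$ between the depth $l$ and the label of $v$, let $\mathcal T_n(v)$ consist of $v$ and its descendants of label at most $n$. Counting nonincreasing sequences of labels shows that $\mathcal T_n(v)$ has $\binom{n-l}{j}B^j$ nodes at depth $l+j$.

**States and samples.** Visit the nodes depth first, with each parent before its children and the children in increasing order of label. Each node $v$ receives a state $\omega_v$ and then one sample $x_v$ from it. Write
$$U_n(v)=\bigcup_{u\in\mathcal T_n(v)}x_u.$$
The root has state $(y+\sqrt{1-s_0^2}\,\gamma^o,\,[d],\,s_0)$, where $\gamma^o$ is standard Gaussian. A node $v$ of depth $m\ge1$, with ancestors $v_0,\dots,v_{m-1}$, refines its parent's state to scale $s_m$ and live set
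$$A_v=[d]\setminus\bigcup_{l<m}U_{m-1}(v_l).\tag{5}$$
All labels on the path to $v$ are at least $m$, so (5) uses only nodes visited earlier. The set $A_v$ is contained in the parent's live set.

We will use the following consequence of (5).

> **Label invariance.** The states and samples in $\mathcal T_n(v)$ are computed from the fresh noise at its nodes, the state of the parent of $v$, and the sets $U_j(v_l)$ with $j<n$ at the proper ancestors $v_l$ of $v$. The rule does not involve the labels on the path to $v$.

By induction along the path, the law of $\omega_v$ depends only on the depth $m$ of $v$. Put $\tau_m=\mathbb E\tau(\omega_v)$ and $\nu_m=\mathbb E\nu(\omega_v)$, and let $\nu_{-1}=D$.

Say that $v$ *discovers* coordinate $i$ if it is the first node whose sample contains $i$. If $v\ne o$, such a coordinate is live at the parent and absent from the parent's sample. Given everything visited before $v$, the vector $x_v$ is distributed as a fresh sample from the parent's state. Therefore
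$$\text{a node of depth }m\text{ discovers at most }\nu_{m-1}\text{ coordinates in expectation.}\tag{6}$$

**Lemma 8.** *For $0\le m\le J$, we have $\tau_m^2\le4^mB^{1-m}LD$ and $\nu_m\le DB^{-m-1}$.*

*Proof.* Fix $m<J$, and put $U=U_m(o)$ and $f_i(y)=\Pr[i\notin U]$. We estimate $-\sum_i\partial_if_i$ in two ways.

The construction depends on $y$ only through the center at the root, so $f_i$ is smooth. The set $U$ is a union of $(B+1)^m$ elements of $\mathcal X$. Integration by parts and Lemma 2(b) give
$$-\sum_i\partial_if_i=\frac{\mathbb E\langle\mathbf 1_U,\gamma^o\rangle}{\sqrt{1-s_0^2}}\le2\sqrt{(2B)^mL\,\mathbb E|U|}.\tag{7}$$

Call the $B^m$ nodes of depth $m$ in $\mathcal T_m(o)$ *final*. No state in $\mathcal T_m(o)$ depends on their samples. Let $E_i$ be the event that $i$ lies in no sample of a nonfinal node of $\mathcal T_m(o)$. Then
$$f_i(y)=\mathbb E\Big[\mathbf 1_{E_i}\prod_{v\text{ final}}(1-p_i(\omega_v))\Big].$$
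Keep all noise fixed and replace $y$ by $y-\delta e_i$. On $E_i$, property (2) and induction over the visiting order show that all nonfinal samples and all live sets in $\mathcal T_m(o)$ are unchanged. In particular $E_i$ still holds, coordinate $i$ is live everywhere in $\mathcal T_m(o)$, and every center moves by $-\delta e_i$.

The difference quotients of the product are nonnegative, so Fatou's lemma applies. With $F_v$ denoting the union of the samples at all nodes of $\mathcal T_m(o)$ other than $v$, it gives
$$-\partial_if_i\ge\sum_{v\text{ final}}\mathbb E\big[\mathbf 1_{i\notin F_v}H_{ii}(\omega_v)\big].\tag{8}$$

We next show that each final node $v$ satisfies
$$\mathbb E\sum_{i\notin F_v}H_{ii}(\omega_v)\ge\tau_{m+1}.\tag{9}$$
The set $F_v$ is a union over the proper ancestors $v_l$ of $v$. Each ancestor contributes $U_{m-1}(v_l)$, together with $U_m(u)$ for its $B-1$ children $u$ of label $m$ that lie off the path.

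Take a node $v'$ of depth $m$ reached through labels $m+1$. Define $F_{v'}$ by the same formula, using $B-1$ children of label $m$ at each ancestor. By label invariance, $(\omega_{v'},F_{v'})$ and $(\omega_v,F_v)$ have the same law. By (5), the live set of a child of $v'$ avoids $F_{v'}$. Refinement preserves the mean of the Hessian on that live set, and (9) follows.

Combining (7), (8) and (9),
$$\tau_{m+1}^2\le4\,(2/B)^mL\,\mathbb E|U_m(o)|.\tag{10}$$
For $m=0$, (7) and (8) also give $\tau_0^2\le4LD\le BLD$.

We finish by induction. Suppose $\nu_{j-1}\le DB^{-j}$ for $0\le j\le m$. If $m\ge1$, the nodes of $\mathcal T_{m-1}(o)$ are the first to be visited, so (6) gives
$$\mathbb E|U_{m-1}(o)|\le\sum_j\binom{m-1}jB^j\nu_{j-1}\le2^{m-1}D.$$
Now (10) gives the claimed bound on $\tau_m$, which we already know for $m=0$. Lemma 7(a), concavity of $t^{2/3}$ and $D^2=8VL$ then yield
$$\nu_m^3\le4Vs_m^2\tau_m^2\le D^3B^{-3m-3}.\qquad\square$$

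### 3.3. Proof of Lemma 5

Fix $\theta\in[-1,1]^d$. Let $v_0=o$, and let $v_{l+1}$ be the first child of $v_l$ with label $J+1$. The nodes visited from $v_l$ until just before $v_{l+1}$ are exactly $\mathcal T_J(v_l)$.

Let $N_l$ be the set of coordinates that these nodes discover. Let $M_l$ be the set still undiscovered just before $v_l$. Then $M_l$ is live at $v_l$ and is the disjoint union of $N_l$ and $M_{l+1}$. By (6) and Lemma 8,
$$\mathbb E|N_l|\le\sum_j\binom{J-l}jB^j\nu_{l+j-1}\le2^JDB^{-l}.$$

For a random set $M$ that is live at $v_l$, write $Q_l(M)=\mathbb E[\theta_M^\top H(\omega_{v_l})\theta_M]$. With $\Phi$ the Gaussian potential, $\theta^\top\nabla^2\Phi(y)\theta=Q_0(M_0)$. The set $M_{l+1}$ is determined before the refinement at $v_{l+1}$, so $Q_l(M_{l+1})=Q_{l+1}(M_{l+1})$. Applying the triangle inequality at each depth gives
$$\sqrt{\theta^\top\nabla^2\Phi(y)\theta}\le\sum_{l<J}\sqrt{Q_l(N_l)}+\sqrt{Q_J(M_J)}.$$

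By Lemma 7(b), Cauchy–Schwarz, Jensen's inequality and Lemma 8,
$$Q_l(N_l)^4\le\frac{CV^2\tau_l^2\,\mathbb E|N_l|}{s_l^2}\le CV^2\cdot4^lB^{1-l}LD\cdot2^JDB^{-l}\cdot4^lB^{2l+4}\le CB^{10}V^3L^2.$$
For the last term, Lemma 7(c) and $B^J\ge L+2$ give
$$Q_J(M_J)\le2\sqrt V\,\tau_J\le CB^{3/2}V^{3/4}L^{3/4}B^{-J/2}\le CB^{3/2}V^{3/4}L^{1/2}.$$
Since $y$ and $\theta$ were arbitrary, $S\le C(J+1)^2\,2^{5J/2}\,V^{3/4}L^{1/2}$. □

## 4. Lower bound

**Theorem 9.** *For infinitely many $k$ there is a family $\mathcal X$ of $k$-subsets of $[d]$, with $d=O(k^6)$ and $L=\Theta(k^{2/3}\log k)$, such that:*

*(a) For all large $T$, both $R_T^{\rm Hedge}$ and the minimax regret are $\Theta(k\sqrt{T\log k})$.*

*(b) For every noise $Z$ with a logconcave density on $\mathbb R^d$ and all large $T$, FTPL has*
$$R_T\ge c\,k^{13/12}\sqrt T/\log k.$$

*In particular, the ratio of the two regrets is at least $cL^{1/8}/(\log L)^{13/8}$.*

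The noise may have any mean and covariance, and may be designed for $\mathcal X$. The set combines many small choices, which make large noise expensive, with one unstable choice, which makes large noise necessary. The unstable choice can appear anywhere, so the learner cannot confine the noise to one part of the set.

Let $n$ be a large power of two, $m=n^2$ and $q=m^4$. A *signed code* is a vector $\theta\in\{\pm1\}^q$ together with a family $\mathcal C$ of $m$-subsets of $[q]$, on each of which $\theta$ is constant. That constant is the sign of the member.

For each $G\subset[q]$ of size $q/2$, fix $b_G\in\{\pm10\}^G$ with zero sum. For $z\in[-1,1]^G$, call a code *balanced at $(G,z)$* if both of the following hold:

- It has members of both signs inside $G$.
- The maxima of $\langle x,b_G+z\rangle$ over the positive and over the negative members inside $G$ differ by at most $50\log m$.

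**Lemma 10.** *There are signed codes $(\theta^r,\mathcal C^r)$, $r\in[q^2]$, such that at every $(G,z)$ at least two thirds of them are balanced.*

We prove this in Section 4.3 and now define $\mathcal X$. There are $m$ *components*, each made of $n$ *cells* of $q$ coordinates. There are also $q^2$ selector coordinates.

Identify the coordinates of a cell with $\mathbb F_q$, and the cells of a component with distinct elements $a\in\mathbb F_q$. A *line* $(\alpha,\beta)\in\mathbb F_q^2$ in a component picks coordinate $\alpha a+\beta$ from each cell $a$. An element of $\mathcal X$ consists of:

- one selector coordinate $r$;
- a member of $\mathcal C^r$, placed in one cell of one component;
- one line in each of the other components.

Thus $k=(m-1)n+m+1=\Theta(n^3)$, $d=O(n^{16})$ and $L=\Theta(m\log m)$.

*Proof of Theorem 9.* (a) Any Gibbs measure on $\mathcal X$ can be sampled in two steps. First draw independent lines in all $m$ components. Then replace one of them by a code member and a selector, drawn with the appropriate probabilities.

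So $\langle x,\theta\rangle$ is a sum of $m$ independent terms bounded by $n$, plus a correction bounded by $n+m+1$. Hence $V=O(m^2)$, and Lemma 1 gives $R_T^{\rm Hedge}=O(n^3\sqrt{T\log n})$.

For the matching lower bound, use the $q$ disjoint lines with $\alpha=0$ in each component. In every round give each such line an independent fair sign, shared by its coordinates, and give the selectors gain zero. Every learner has mean gain zero. By the central limit theorem, for large $T$ the best element has mean gain at least $c(m-1)n\sqrt{T\log q}$.

(b) Let $\bar Z=Z-\mathbb EZ$. For a coordinate $i$ in a cell, let $\zeta_i$ be $\bar Z_i$ minus the average of $\bar Z$ over that cell. Let $\sigma^2>0$ be the minimum over cells of $q^{-1}\sum_i\mathbb E\zeta_i^2$. Lemmas 11 and 12 below give
$$PK\ge c\,m^3\sqrt n/\log^2m.$$
Both $P$ and $K$ are finite, because a logconcave density has a finite mean and bounded variation. Lemma 1 completes the proof. □

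We use two standard facts (Lovász & Vempala, 2007). Linear images of logconcave vectors are logconcave. A centered real logconcave $\xi$ of variance one satisfies $\Pr[|\xi|>t]\le e^{1-t}$, and consequently $\mathbb E|\xi|\ge c$.

### 4.1. The first adversary

**Lemma 11.** $P\ge c\,m\sqrt n\,\sigma$.

*Proof.* The coordinates that a uniformly random line picks in different cells are uniform and pairwise independent. For two independent uniform lines $x,x'$ in one component, it follows that
$$\mathbb E_{x,x'}\mathbb E_Z\langle x-x',\bar Z\rangle^2=\frac2q\sum_{i\in\text{component}}\mathbb E\zeta_i^2\ge2n\sigma^2.$$
Some fixed pair of lines therefore has
$$\mathbb E\max\{\langle x,\bar Z\rangle,\langle x',\bar Z\rangle\}=\tfrac12\mathbb E|\langle x-x',\bar Z\rangle|\ge c\sqrt n\,\sigma.$$
Fix a selector and a code member in one component, which contribute mean zero. Sum the bound over the other $m-1$ components and use (1). □

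### 4.2. The second adversary

**Lemma 12.** $K\ge c\,m^2/(\sigma\log^2m)$.

*Proof.* In a cell attaining $\sigma$, choose a set $G$ of $q/2$ coordinates with $\mathbb E\zeta_i^2\le2\sigma^2$. For $\lambda=C\sigma\log m$, we have $\|\zeta_G\|_\infty\le\lambda$ with probability at least $0.9$. By Lemma 10 and averaging, some code $r$ is balanced at $(G,\zeta_G/\lambda)$ with probability at least $0.6$.

Fix a line in every other component. Let $u$ equal $+1$ on these lines and on selector $r$, zero on $G$, and $-1$ elsewhere. The maximizers of $\langle x,u\rangle$ are the elements made of these lines, this selector and a member of $\mathcal C^r$ inside $G$. Put
$$y=-\mathbb EZ+\lambda b_G+Mu,\qquad\theta=\theta^r_G,\qquad\delta=50\lambda\log m/m.$$
For large $M$, with probability at least $0.9$, both leaders $x^\pm=\hat x(y\pm\delta\theta+Z)$ are of this form. The cell average of $\bar Z$ contributes equally to all such elements.

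The shift $\pm\delta\theta$ moves the gap between the two signs by $100\lambda\log m$. So if the code is also balanced, $\langle x^+-x^-,\theta\rangle=2m$. This happens with probability at least $1/2$, and the inner product is always nonnegative by optimality. Hence
$$\langle\nabla\Phi(y+\delta\theta)-\nabla\Phi(y-\delta\theta),\theta\rangle\ge m,$$
and $K\ge m/(2\delta)$. □

### 4.3. The codes

*Proof of Lemma 10.* Draw $\theta$ uniformly. Include each $m$-set on which $\theta$ is constant independently, with probability
$$\rho=e^{m/2}\,m!\,(4/q)^m<1.$$

Fix $(G,z)$ and put $\xi=b_G+z$. Define
$$\Lambda(\beta)=\log\Big(\frac2q\sum_{i\in G}e^{\beta\xi_i}\Big),\qquad I(\beta)=\beta\Lambda'(\beta)-\Lambda(\beta).$$
The quantity $I(\beta)$ is the relative entropy of the law proportional to $e^{\beta\xi_i}$ with respect to the uniform law on $G$. Since $|\xi_i|\le11$, we have $I(\beta)\le121\beta^2/2$. At $\beta=1$, the half of $G$ on which $b_G=-10$ has mass at most $e^{-18}$, so $I(1)>1/2$. Hence some $\beta\in[1/20,1]$ satisfies
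$$mI(\beta)=m/2-\log m.$$
Put $a=m\Lambda'(\beta)$.

Let $G_\pm=\{i\in G:\theta_i=\pm1\}$. Apply Hoeffding's inequality to the sums over $G_\pm$ of $e^{\beta\xi_i}$, of $\xi_ie^{\beta\xi_i}$, and of the indicators of the two values of $b_G$. With probability $1-o(1)$, each is within $q/m$ of half its sum over $G$. Condition on such a $\theta$.

Draw $m$ independent indices from $G_+$ with probabilities proportional to $e^{\beta\xi_i}$, and let $\Sigma$ be the sum of their values $\xi_i$. The normalizing constant of each draw is $(q/4)e^{\Lambda(\beta)}(1+O(1/m))$. The sum $\Sigma$ has mean $a+O(1)$ and variance $\Theta(m)$. An index is repeated with probability $O(m^2/q)$.

By a change of measure, the expected number of members inside $G_+$ of value at least $t$ equals
$$\Theta(m)\;\mathbb E\big[e^{-\beta(\Sigma-a)};\ \Sigma\ge t,\ \text{indices distinct}\big].$$
For $t=a+40\log m$ this is $O(1/m)$.

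For $t=a$, the Berry–Esseen theorem gives $\Pr[a\le\Sigma\le a+C]\ge m^{-1/2}$ once the constant $C$ is large enough. The expected number is then at least $c\sqrt m$. Members are included independently, so such a member exists with probability $1-o(1)$.

The same holds for $G_-$. Thus both maxima lie in $[a,a+40\log m]$ with probability $1-o(1)$, uniformly in $(G,z)$.

Now draw $q^2$ codes independently. For fixed $(G,z)$, at least two thirds have this property, except with probability $e^{-cq^2}$. There are at most $(2m+2)^q$ pairs $(G,z)$ whose entries $z_i$ are multiples of $1/m$, so one collection of codes works for all of them. Rounding an arbitrary $z$ to this grid changes each maximum by at most one. □

## 5. Discussion and future work

Neither algorithm dominates the other. In the worst case Hedge falls behind by the square root of $\log|\mathcal X|$, and Gaussian FTPL by the eighth root. Theorem 9 also shows that the conjecture of Cohen & Hazan (2015), that non-IID perturbations can attain the optimal regret, cannot be met by logconcave noise.

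Our comparison concerns long horizons and a scale $\eta$ tuned to the horizon. How large $T$ must be depends on the set and the noise. The regret bound $\sqrt{2wST}$, with $S$ as in Lemma 5, holds for every $T$.

Two questions remain. The exponent $1/8$ is exact in terms of $\log|\mathcal X|$, but in terms of $k$, with $d$ polynomial in $k$, our results place it only between $1/12$ and $1/8$. Our lower bound also uses light tails, and we do not know whether some heavy-tailed perturbation matches Hedge on every set.
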